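# A Short Proof of Learnability for Top-Down Tree Transducers

Claude

*Autonomous unpublished manuscript*

#### Abstract

Deterministic top-down tree transducers (DTops) on a given top-down deterministic domain can be learned in Gold's model, in polynomial time and from polynomially many examples. The proofs by Lemay, Maneth and Niehren and by Boiret, Lemay and Niehren rest on a Myhill-Nerode theorem for pairs of input and output paths. We give a short, self-contained proof that needs no such theorem. The learner is one recursive function on tables of examples, and on a suitable sample its run is a depth-first traversal of the target. For a fixed input alphabet, $O(n^2)$ examples suffice for a target with $n$ states. The uniqueness of the normal form and the Myhill-Nerode theorem are obtained as by-products.

## 1 Introduction

A conversion between two XML formats is often easier to show on examples than to program. This motivates the inference of tree transformations from pairs of input and output trees. DTops are a natural target class. They can copy, delete and reorder subtrees, and yet they have a unique normal form when their domain is checked by a top-down deterministic automaton, as shown by Engelfriet, Maneth and Seidl [10].

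In Gold's model [11], each target must have a small *characteristic sample* such that the learner identifies the target from every correct sample containing it. Lemay, Maneth and Niehren [12] proved that DTops with a known top-down domain are learnable in this sense, building on [10]. Boiret, Lemay and Niehren [6, Theorem 65] gave a proof that does not depend on [10]; see also [4]. We prove the same theorem again, for the same class and the same normal form. Our contributions are:

1. A recursive learner whose correctness reduces to one observation about a single state call (Lemma 10).
2. An explicit characteristic sample whose number of examples is quadratic in the number of states, whatever the size of the rules.

Compared to [6], the learner makes the same three kinds of decision: which output symbol is certain, which input subtree to read, and whether a state is new. The simplification lies in the proof. The argument of [6] introduces syntactic and semantic alignments of paths and shows that they coincide, by tracing the origins of output nodes. It then proves the normal form unique, orders the pairs of paths, studies the least pairs and their boundary, and describes the intermediate hypotheses as truncated transducers. We need none of these steps. Our learner settles each state call when it meets it and never revises a rule, so its run can be compared directly with the target.

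Compared to [12], we import nothing from [10]. One construction gives the existence of the normal form, and uniqueness follows from learnability.

#### Related Work

Earliest transducers on words are due to Choffrut [7]. The splitting of a state whose outputs share their root comes from [10]; Maneth [13] gives a brief account for total transducers. We apply it to functions rather than to machines. Identifying two states when the data do not contradict it is the principle of RPNI [15] and OSTIA [16], and selecting the input subtree by a functionality test comes from [12, 6]. Pushing a table of examples through constructors and case distinctions is familiar from program synthesis [17].

Our sample adapts the test suites of Vasilevskii [18] and Chow [8], which combine an access path, one transition and a separating input. The link between such test suites and learning is studied in [2]. The count of separating inputs is Moore's argument [14].

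Categorical treatments of transducer minimization and learning [9, 1, 3] concern machines that read words. The learning theorem is extended to all regular domains in [5], with a new normal form and a more involved algorithm. We do not treat that extension.

#### Outline

Section 2 presents the idea on an example. Sections 3 and 4 fix the definitions, and Section 5 constructs normal forms. Section 6 proves the learning theorem. Section 7, which that proof does not use, derives uniqueness and the Myhill-Nerode theorem.

## 2 Illustration of Ideas

We borrow the running example of [6], which exchanges two lists. It maps $s_{ij}=P(A^i\#,B^j\#)$ to $P(B^j\#,A^i\#)$, where $A$ and $B$ are unary. Its normal form has the axiom $P(q_1\langle x_1\rangle,q_3\langle x_1\rangle)$ and the rules

$$
\begin{array}{lll}
q_1(P(x_1,x_2))\to q_2\langle x_2\rangle, & q_2(B(x_1))\to B(q_2\langle x_1\rangle), & q_2(\#)\to\#,\\
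q_3(P(x_1,x_2))\to q_4\langle x_1\rangle, & q_4(A(x_1))\to A(q_4\langle x_1\rangle), & q_4(\#)\to\#.
\end{array}
$$

Suppose that the learner sees the outputs for $s_{00},s_{10},s_{20},s_{01},s_{02}$. All have root $P$, so it writes $P$ and turns to their first children. These have different roots, so it creates a state $q_1$. To find the rule of $q_1$ for $P$, it splits the inputs into two columns.

| $x_1$ | $x_2$ | output |
|---|---|---|
| # | # | # |
| A# | # | # |
| AA# | # | # |
| # | B# | B# |
| # | BB# | BB# |

The output roots differ, so the right-hand side is a state call. Only the second column determines the output, so the call is on $x_2$. No existing state reads $B$-lists, so the learner creates $q_2$ and continues recursively.

This works in general because the admissible rows of inputs form a Cartesian product. A sample can therefore vary one column while keeping the others fixed, which reveals both the variable and the state of a call.

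## 3 Preliminaries

### 3.1 Trees and Paths

We fix finite ranked alphabets $F$ and $G$ of input and output symbols, a linear order on $F$, and a bound $r\ge1$ on the ranks in $F$. The sets of finite trees over $F$ and $G$ are $\mathcal T_F$ and $\mathcal T_G$, and $|s|$ is the number of nodes of $s$. Functions are identified with their graphs, and 1-tuples with their only component.

A *path* is a word $f_1i_1\cdots f_mi_m$, where each $f_j$ is a symbol and $1\le i_j\le \mathit{rank}(f_j)$. The subtree $u^{-1}s$ is defined by $\varepsilon^{-1}s=s$ and $(fiu)^{-1}f(s_1,\dots,s_k)=u^{-1}s_i$, and is undefined if the symbols do not match. When it is defined, $s$ *contains* $u$. For a set $L$ of trees, $u^{-1}L$ is the set of all $u^{-1}s$ such that $s\in L$ contains $u$.

### 3.2 Tree Automata

A *deterministic top-down tree automaton* (DTTA) has finitely many states, one of them initial. For each state $a$ and symbol $f$ of rank $k$, it has at most one transition $a\xrightarrow{f}(a_1,\dots,a_k)$. State $a$ accepts $f(s_1,\dots,s_k)$ if this transition exists and each $a_i$ accepts $s_i$.

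Throughout, $D\subseteq\mathcal T_F$ is the language of the initial state of a fixed DTTA. We assume $D\neq\emptyset$, since otherwise there is only one transformation to learn. A *type* is a nonempty set of the form $u^{-1}D$. For a tuple of types $\bar L=(L_1,\dots,L_k)$ we write $\prod\bar L=L_1\times\dots\times L_k$. For $k=0$ this set consists of the empty tuple.

**Lemma 1.** *There are finitely many types. If a type $L$ has a tree with root $f$ of rank $k$, then the sets $L_i=(fi)^{-1}L$ for $1\le i\le k$ are types, and the trees of $L$ with root $f$ are exactly the $f(\bar s)$ with $\bar s\in\prod\bar L$.*

*Proof.* Remove the automaton states that accept nothing, and the transitions that mention them. If a state $a$ accepts trees with root $f$, then it has a transition $a\xrightarrow{f}(a_1,\dots,a_k)$, and their tuples of children form the product of the languages of the $a_i$. No factor is empty, so $(fi)^{-1}$ maps the language of $a$ to that of $a_i$. By induction on $u$, every type $u^{-1}D$ is the language of a state. Both claims follow. □

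In this situation we write $L\xrightarrow{f}\bar L$. As $D$ is fixed, the finite list of types and of these transitions can be built into the learner.

## 4 Top-Down Tree Transducers

### 4.1 Syntax and Semantics

A *term* over a set $Q$ is either a *call* $q\langle x_i\rangle$ with $q\in Q$, or has the form $g(e_1,\dots,e_m)$, where $g\in G$ has rank $m\ge0$ and the $e_j$ are terms.

**Definition 2.** A DTop $M=(Q,\mathit{ax},\mathit{rhs})$ consists of a finite set $Q$ of states, a term $\mathit{ax}$ over $Q$ using only the variable $x_1$, and a partial function $\mathit{rhs}$. The latter maps a state and a symbol $f\in F$ of rank $k$ to a term over $Q$ using only $x_1,\dots,x_k$.

The value $[\![e]\!](\bar s)$ of a term $e$ is obtained by replacing each call $q\langle x_i\rangle$ by $[\![q]\!](s_i)$, where

$$[\![q]\!](f(\bar s))=[\![\mathit{rhs}(q,f)]\!](\bar s).$$

It is undefined if a required rule is missing. We put $[\![M]\!]=[\![\mathit{ax}]\!]$.

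### 4.2 Domain Inspection

The class to be learned, $\mathrm{DTopI}_{td}(D)$, consists of the restrictions $[\![M]\!]|_D$ for all DTops $M$ that are defined on the whole of $D$.

**Definition 3.** Suppose that each state $q$ of a DTop is given a type $L_q$. A term *has type* $(L_1,\dots,L_k)$ if each of its calls $q\langle x_i\rangle$ satisfies $i\le k$ and $L_q=L_i$. The DTop is *typed* if:

- its axiom has type $(D)$, and
- $\mathit{rhs}(q,f)$ exists exactly when $L_q\xrightarrow{f}\bar L$ for some $\bar L$, and then has type $\bar L$.

In a typed DTop $N$, induction on input trees shows that $[\![q]\!]$ is defined on all of $L_q$. For typed transducers we always regard $[\![q]\!]$ as a function with domain $L_q$, and $[\![N]\!]$ as a function with domain $D$.

The states in the axiom are *called along* the path $\varepsilon$. If $p$ is called along $u$ and $q\langle x_i\rangle$ occurs in $\mathit{rhs}(p,f)$, then $q$ is called along $ufi$. In a typed DTop, induction on $u$ gives

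$$u^{-1}D=L_q\quad\text{whenever $q$ is called along $u$.}\tag{1}$$

## 5 Normal Forms

A function from a type to $\mathcal T_G$ is *earliest* if two of its values have different root symbols.

**Definition 4.** A *normal form* is a typed DTop in which every state is called along some path, every function $[\![q]\!]$ is earliest, and distinct states compute distinct functions. Normal forms that differ only in the names of their states are identified.

This restates the normal form of [6], which is required to be trimmed, compatible, earliest and clean (Definitions 20, 29, 35 and 58 there). Compatibility says that the transducer is defined on $D$ and that (1) holds for some sets $L_q$. Trimming adds that each state is called, that $L_q$ is nonempty, and that $q$ has rules only for the roots occurring in $L_q$. Together they say that the transducer is typed and that all its states are called. Being earliest and clean then amounts to our last two conditions.

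**Proposition 5.** *Every transformation in $\mathrm{DTopI}_{td}(D)$ is computed by a normal form.*

*Proof.* We use earliest functions as states. For now, a call $\psi\langle x_i\rangle$ is evaluated by applying the function $\psi$ itself. For a function $\varphi$ from a type to $\mathcal T_G$, define

$$
\mathit{split}(\varphi,x)=\begin{cases}
\varphi\langle x\rangle&\text{if $\varphi$ is earliest,}\\
g(\mathit{split}(\varphi_1,x),\dots,\mathit{split}(\varphi_m,x))&\text{if $\varphi=g(\varphi_1,\dots,\varphi_m)$ pointwise.}
\end{cases}
$$

The recursion ends because the value at any fixed input gets smaller. The resulting term evaluates to $\varphi$. We call the finitely many functions in its calls the *pieces* of $\varphi$.

Let $M$ be a DTop defined on $D$. Let $Q$ consist of the pieces of all functions $[\![p]\!]|_L$, where $p$ is a state of $M$ and $L$ is a type on all of which $[\![p]\!]$ is defined. This set is finite. The type of a piece is its domain.

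Suppose that a term $e$ of $M$ is defined on all of $\prod\bar L$. For each of its calls $p\langle x_i\rangle$, the function $[\![p]\!]$ is then defined on all of $L_i$. Replacing these calls by $\mathit{split}([\![p]\!]|_{L_i},x_i)$ gives a term $\hat e$ over $Q$, of type $\bar L$, with the same values. We take $\widehat{\mathit{ax}}$ as the new axiom.

For the rules, fix $L\xrightarrow{f}\bar L$. A term $e$ over $Q$ of type $\bar L$ *expresses* a function $\varphi$ on $L$ if it evaluates to $\varphi(f(\bar s))$ at every $\bar s\in\prod\bar L$. Each of the functions $[\![p]\!]|_L$ above is expressed by $\widehat{\mathit{rhs}(p,f)}$. If $e$ expresses $g(\varphi_1,\dots,\varphi_m)$, then $e$ is not a call, since a call takes values with different roots on $\prod\bar L$. So $e=g(e_1,\dots,e_m)$, and $e_j$ expresses $\varphi_j$. Following the recursion of $\mathit{split}$, every piece $\psi$ with domain $L$ is therefore expressed by some term. We take this term as the right-hand side for $(\psi,f)$.

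The new transducer is typed, and by induction on input trees each state $\psi$ computes the function $\psi$. Hence it computes $[\![M]\!]|_D$, and its states compute distinct earliest functions. Deleting the states that are never called leaves a normal form. □

## 6 Learning from Examples

### 6.1 Learning Model

A *sample* is a finite partial function $S\subseteq D\times\mathcal T_G$. Its elements are *examples*, and its size is $\|S\|=\sum_{(s,t)\in S}(|s|+|t|)$. The model is that of [6, Section 10.1].

**Definition 6.** The class $\mathrm{DTopI}_{td}(D)$ is *learnable with polynomial resources* if there are an algorithm $\mathit{learn}_D$ and, for each normal form $N$, a sample $\mathit{char}(N)\subseteq[\![N]\!]$ such that:

1. the number of examples in $\mathit{char}(N)$ is polynomial in the size of $N$;
2. on every sample $S$, the algorithm runs in time polynomial in $\|S\|$, and either fails or returns a normal form;
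3. $\mathit{learn}_D(S)=N$ for every sample $S$ with $\mathit{char}(N)\subseteq S\subseteq[\![N]\!]$.

**Theorem 7.** *For every DTTA language $D$, the class $\mathrm{DTopI}_{td}(D)$ is learnable with polynomial resources. A normal form with $n$ states needs at most $(1+n|F|)(1+2nr)$ examples.*

*Proof.* The bound is established after Definition 8. The other two requirements are Propositions 11 and 12. □

### 6.2 Characteristic Samples

Fix a normal form $N$ with $n$ states.

**Test tuples.** For each type $L$, choose a default tree $d_L\in L$ and a set $W_L\subseteq L$ containing $d_L$ such that:

- **(W1)** for each state $q$ of type $L$, there is $w\in W_L$ such that $[\![q]\!](w)$ and $[\![q]\!](d_L)$ have different roots;
- **(W2)** any two distinct states of type $L$ differ on some tree of $W_L$.

For (W1), one tree per state suffices, since $[\![q]\!]$ is earliest. For (W2), partition the states of type $L$ by their values on the trees chosen so far, and add a tree that splits a class as long as some class has two states. This happens at most $n$ times. We can thus take $|W_L|\le1+2n$.

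For $\bar L=(L_1,\dots,L_k)$, let $T(\bar L)$ consist of the default tuple $(d_{L_1},\dots,d_{L_k})$ and all tuples obtained from it by replacing one component $d_{L_i}$ by an element of $W_{L_i}$. Then $|T(\bar L)|\le1+2nk$. For the tuple $(D)$, this set is just $W_D$.

**Access paths.** The *traversal* of $N$ starts by visiting the axiom, with all states unmarked.

- To visit $g(e_1,\dots,e_m)$, visit $e_1,\dots,e_m$ in turn.
- To visit $q\langle x_i\rangle$ with $q$ marked, do nothing.
- To visit $q\langle x_i\rangle$ with $q$ unmarked, mark $q$ and then visit its right-hand sides $\mathit{rhs}(q,f)$ in the order of $F$.

This is a depth-first search, so it marks every state. Put $u_q=\varepsilon$ if $q$ gets marked at a call in the axiom, and $u_q=u_pfi$ if it gets marked at a call $q\langle x_i\rangle$ in $\mathit{rhs}(p,f)$. By (1), $u_q^{-1}D=L_q$.

**Definition 8.** The sample $\mathit{char}(N)$ is the restriction of $[\![N]\!]$ to the following inputs:

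- the trees of $W_D$;
- for each state $q$, each $L_q\xrightarrow{f}\bar L$ and each $\bar s\in T(\bar L)$, one tree $s\in D$ with $u_q^{-1}s=f(\bar s)$.

Such a tree exists because $f(\bar s)\in L_q=u_q^{-1}D$ by Lemma 1. The axiom and each of the at most $n|F|$ rules contribute at most $1+2nr$ examples, which is the bound of Theorem 7.

**Example 9.** In Section 2 the access paths of $q_1,q_2,q_3,q_4$ are $\varepsilon,P2,\varepsilon,P1$. As the sets $W_L$, with the default tree listed first, take $\{s_{00},s_{10},s_{01}\}$, $\{\#,A\#\}$ and $\{\#,B\#\}$. Definition 8 then gives the five examples used there, if the list outside the access path is always chosen empty.

A *table* is a set $X$ of rows $(\bar s,t)$, where the $\bar s$ are tuples of input trees of a common length and $t$ is an output tree. Its *projections* are the relations $\pi_iX=\{(s_i,t)\mid(\bar s,t)\in X\}$. The test tuples make a call recognizable from its table.

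**Lemma 10.** *Let $q\langle x_i\rangle$ be a call of type $\bar L$, where $q$ is a state of $N$. Let $T(\bar L)\subseteq Z\subseteq\prod\bar L$ and $X=[\![q\langle x_i\rangle]\!]|_Z$. Then:*

1. *the outputs of $X$ do not all have the same root;*
2. *$\pi_jX$ is functional if and only if $j=i$;*
3. *$[\![q]\!]|_{W_{L_q}}\subseteq\pi_iX\subseteq[\![q]\!]$.*

*Proof.* The $i$-th components of $Z$ lie in $L_i=L_q$ and include $W_{L_q}$. This gives item 3, and so $\pi_iX$ is functional. Take $w$ from (W1). The default tuple and its variant with $w$ at position $i$ both lie in $Z$. They agree at every position $j\ne i$, while their outputs have different roots. This gives item 1 and the rest of item 2. □

### 6.3 Learning Algorithm

We use two more operations on tables. When all outputs of $X$ have the same root, $X{\downarrow}j$ is obtained by replacing each output by its $j$-th child. For a table $Y$ with one input column, $f^{-1}Y=\{(\bar s,t)\mid(f(\bar s),t)\in Y\}$.

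The algorithm is given in Figure 1. The set $Q$, the rules, and the type $L_q$ and table $Y_q$ of each state are global. Arguments are evaluated from left to right, and a failure ends the whole run.

```
fun learn_D(S)
     Q := ∅;  rhs := ∅
     ax := build(S, (D))
     if Y_q ⊆ ⟦q⟧ for all q ∈ Q then return (Q, ax, rhs) else fail

fun build(X, (L_1,…,L_k))
  1  if X = ∅ then fail
  2  if all outputs of X have the same root g, of rank m, then
         return g(build(X↓1, (L_1,…,L_k)), …, build(X↓m, (L_1,…,L_k)))
  3  i := least index with π_i X functional (fail if none);  Y := π_i X
  4  if some p ∈ Q has L_p = L_i and Y_p ∪ Y functional then
         return p⟨x_i⟩ for the oldest such p
  5  add a new state q to Q;  L_q := L_i;  Y_q := Y
  6  for each transition L_q –f→ (K_1,…,K_l), in the order of F, do
         rhs(q,f) := build(f⁻¹Y, (K_1,…,K_l))
  7  return q⟨x_i⟩
```

*Figure 1: The learner.*

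**Proposition 11.** *On every sample $S$, the algorithm stops in time polynomial in $\|S\|$. If it does not fail, it returns a normal form.*

*Proof.* Give a row $((s_1,\dots,s_k),t)$ the weight $(1+|s_1|+\dots+|s_k|)\,|t|$, and a table the total weight of its rows. The tables that an invocation of *build* passes on weigh strictly less, taken together, than its own table. In line 2, the children of $t$ have total size $|t|-1$. In line 6, each row gives rise to at most one row, of weight $|s_i|\,|t|$.

By induction on the weight, the number of invocations with a nonempty table is therefore at most the weight of $S$, which is at most $\|S\|^2$. An empty table ends the run. Each invocation creates at most one state and one node of a term. It handles tables of size at most $\|S\|$, and compares one of them with at most $\|S\|^2$ stored tables. So *build* takes polynomial time.

The final test is also polynomial. The inputs of $Y_q$ lie in $L_q$, since those of $S$ lie in $D$. For all states $p$, subtrees $s$ of sample inputs and subtrees $t$ of sample outputs, we decide whether $p$ maps $s$ to $t$, in order of increasing $|s|$. To do so we match the applicable right-hand side against $t$ and look up the answers for its calls.

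The transducer built is typed, and each state is called in the axiom or in a rule of an older state. Each $Y_q$ has outputs with different roots, since line 2 did not apply. For distinct $p,q$ of the same type, $Y_p\cup Y_q$ is not functional, since line 4 did not apply when the later one was created. If $Y_q\subseteq[\![q]\!]$ for all $q$, the functions $[\![q]\!]$ are thus earliest and pairwise distinct. □

**Proposition 12.** *If $N$ is a normal form and $S$ is a sample with $\mathit{char}(N)\subseteq S\subseteq[\![N]\!]$, then $\mathit{learn}_D(S)=N$.*

*Proof.* Let $I$ be the set of inputs of $S$. Attach to the axiom of $N$ its type $\bar L=(D)$ and the set $Z=I$. Attach to each $\mathit{rhs}(q,f)$ the tuple $\bar L$ with $L_q\xrightarrow{f}\bar L$ and the set

$$Z=\{\bar s\mid f(\bar s)\in u_q^{-1}I\}.$$

Subterms inherit $\bar L$ and $Z$. In all cases $T(\bar L)\subseteq Z$ by Definition 8, and $Z\subseteq\prod\bar L$ because $I\subseteq D$.

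We show, by induction on the steps of the traversal of $N$, that the run of *build* follows the traversal in this sense:

- **(a)** the visit of a subterm $e$ corresponds to an invocation $\mathit{build}([\![e]\!]|_Z,\bar L)$, which returns $e$ when the visit ends;
- **(b)** $Q$ is the set of marked states, with their types in $N$, and $[\![p]\!]|_{W_{L_p}}\subseteq Y_p\subseteq[\![p]\!]$ for each $p\in Q$.

Here $[\![\cdot]\!]$ refers to $N$, and each new state is named after the state being marked. At the start, $Q=\emptyset$ and $S=[\![\mathit{ax}]\!]|_I$. Consider the visit of $e$, with table $X=[\![e]\!]|_Z$. Line 1 does not apply, since $Z\neq\emptyset$.

If $e=g(e_1,\dots,e_m)$, then line 2 applies and $X{\downarrow}j=[\![e_j]\!]|_Z$. The recursive invocations correspond to the visits of $e_1,\dots,e_m$, and $e$ is returned.

Now let $e=q\langle x_i\rangle$. By Lemma 10, line 2 does not apply, line 3 selects $i$, and $[\![q]\!]|_{W_{L_q}}\subseteq Y\subseteq[\![q]\!]$. For $p\in Q$ of type $L_q$, the union $Y_p\cup Y$ is functional if and only if $p=q$. Indeed, by (b) it is contained in $[\![q]\!]$ if $p=q$, and otherwise (W2) gives an input with two outputs.

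- If $q$ is marked, line 4 therefore returns $e$.
- If $q$ is unmarked, line 5 creates it, which preserves (b). As $q$ gets marked at this very call, the definition of $u_q$ shows that the $i$-th components of $Z$ form the set $u_q^{-1}I$. So $Y=[\![q]\!]|_{u_q^{-1}I}$, and $f^{-1}Y$ is the table that (a) prescribes for $\mathit{rhs}(q,f)$. Line 6 thus corresponds to the visits of the right-hand sides of $q$, and line 7 returns $e$.

At the end, the algorithm has rebuilt the axiom and all rules of $N$. The final test succeeds by (b). □

## 7 Uniqueness and Semantic Equivalence

The two structural results that precede the learning theorem in [6] now follow quickly.

**Corollary 13.** *Every $\tau\in\mathrm{DTopI}_{td}(D)$ has exactly one normal form. Among the typed DTops for $\tau$ whose states compute earliest functions, it is the only one with the least number of states.*

*Proof.* Existence is Proposition 5. If $N$ and $N'$ are normal forms for $\tau$, then Proposition 12 gives

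$$N=\mathit{learn}_D(\mathit{char}(N)\cup\mathit{char}(N'))=N'.$$

In any typed DTop for $\tau$ with earliest states, keep one state for each function computed, redirect the calls accordingly, and delete the states that are never called. By induction on input trees, the remaining states keep their functions. The result is the normal form, and it has fewer states unless nothing was changed. □

For an input path $u$ and an output path $v$, the *residual* $(u,v)^{-1}\tau$ consists of the pairs $(u^{-1}s,v^{-1}\tau(s))$ with $s\in D$ for which both components are defined. Following [6, Definition 42], the pair $(u,v)$ is *semantically aligned* if:

- its residual is functional, and
- the outputs $\tau(s)$, for $s\in D$ containing $u$, all contain $v$, and at least two of them have different labels at $v$.

**Corollary 14.** *The residuals of $\tau\in\mathrm{DTopI}_{td}(D)$ at semantically aligned pairs are exactly the functions computed by the states of its normal form. In particular, there are finitely many.*

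*Proof.* Let $u^{-1}D\ne\emptyset$. We claim that there are an input context $c$ with a hole $x_h$ at $u$, a tuple $\bar L$ of types for its holes, and a term $e$ of type $\bar L$ over the states of the normal form, such that:

- the trees of $D$ containing $u$ are the $c(\bar s)$ with $\bar s\in\prod\bar L$;
- $\tau(c(\bar s))=[\![e]\!](\bar s)$ for all these $\bar s$;
- $q\langle x_h\rangle$ occurs in $e$ exactly when $q$ is called along $u$.

For $u=\varepsilon$, take the trivial context and the axiom. To pass from $u$ to $ufi$, fill the hole $x_h$ with $f$ applied to fresh variables, typed according to Lemma 1. Then replace each call $p\langle x_h\rangle$ by $\mathit{rhs}(p,f)$ in these variables. The $i$-th fresh variable is the new distinguished hole. This proves the claim.

By Lemma 10(1), the second condition of alignment holds exactly when $v$ leads to a call $q\langle x_j\rangle$ in $e$. The residual is then the projection $\pi_h$ of the table of this call on $\prod\bar L$. By Lemma 10(2), it is functional exactly when $j=h$, and then it equals $[\![q]\!]$. Every state $q$ arises in this way for $u=u_q$. □

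## 8 Conclusions

A DTop in normal form can be read off a sample during one depth-first traversal, provided that the sample varies each argument of each rule separately over a small test set. This gives the learning theorem with quadratically many examples, and the uniqueness of the normal form with it. As in [6], the bound concerns the number of examples and not their total size.

The only properties of the domain that we used are those of Lemma 1. For regular domains such as $\{f(a,a),f(b,b)\}$ the product property fails, and several columns of a table may determine its output. It would be interesting to know whether the extension to regular domains in [5] admits a similarly short proof.
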